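# Limits of accuracy in the M/G/∞ estimation problem with superposed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary $M/G/\infty$ queue with known arrival rate $\lambda$ is observed on $[0,T]$, without identifying customers and without distinguishing arrivals from departures. We prove minimax lower bounds for estimating the service time distribution $G$ at a point $x_0$, and construct estimators that attain them. Over all $G$, the minimax mean squared error is $(16+o(1))x_0/T$ when $\lambda x_0\to\infty$ and $x_0/T\to0$. For fixed $\lambda$ and a bounded $p$th moment, the minimax error at the least favorable point is of order $T^{-1}$ if $p\ge1$, and $T^{-2p/(2p+1)}$ if $0<p<1$. Under the tail condition $1-G(x)\le A/x$ the exponent depends on the arrival rate: the order is $T^{-1}$ if $\lambda A<1/16$, and $T^{-2/3}$ if $\lambda A$ exceeds a large absolute constant. Neither transition occurs when arrivals can be distinguished from departures.

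*Keywords:* Gauss–Poisson process; $M/G/\infty$ queue; minimax lower bound; phase transition; rates of convergence

## 1. Introduction

### Background and motivation

In the $M/G/\infty$ queue, customers arrive in a Poisson stream of rate $\lambda$ and stay for independent times with distribution $G$. Brown [3] showed that $G$ can be estimated consistently from unmatched arrival and departure epochs; see also [2]. Goldenshluger [5] obtained non-asymptotic risk formulas for this problem.

Following an identifiability observation of Milne [11], the paper [5] also treats *superposed data*, in which the type of each epoch is unknown. Its Theorem 3 gives an unbiased estimator of $G(x_0)$ with variance at most
$$
\frac{76\lambda x_0^2+36x_0+G(x_0)/\lambda}{T}+\frac{36\lambda x_0^3}{T^2},\tag{1.1}
$$
and Remark 3 there notes that the two observation schemes lead to qualitatively similar variances. No lower bound is given. This leaves two questions. Must the error grow with $\lambda$ and $x_0$? And does losing the types cost more than a constant factor?

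### Main results

(a) The bound (1.1) can be replaced by $(16x_0+G(x_0)/\lambda)/(T-x_0)$. Over all $G$, the constant $16$ is optimal when $\lambda x_0\to\infty$ and $x_0/T\to0$.

(b) Our main result is a non-asymptotic local lower bound, which applies at a fixed arrival rate. It shows that linear growth in $x_0$ is unavoidable near any $G$ with density at least a large constant times $\lambda^{-1}(x+\ell)^{-2}$, until the error becomes comparable to the available tail mass.

(c) If the mean service time is bounded, the growth in $x_0$ can be removed altogether. The estimator uses the *parities* of counts. Its risk is exponential in the traffic bound, and we show that this is necessary.

(d) These results determine the order of the minimax mean squared error at the least favorable $x_0$, for fixed $\lambda,A,p$ and $T\to\infty$. In the table, $\sigma$ is a service time and $K$ is a large absolute constant.

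| Condition on $G$ | Types observed | Superposed data |
|---|---|---|
| $\mathrm E\sigma^p\le A$, $p\ge1$ | $T^{-1}$ | $T^{-1}$ |
| $1-G(x)\le A/x$, $\lambda A<1/16$ | $T^{-1}$ | $T^{-1}$ |
| $1-G(x)\le A/x$, $\lambda A\ge3K$ | $T^{-1}$ | $T^{-2/3}$ |
| $\mathrm E\sigma^p\le A$, $0<p<1$ | $T^{-\min(1,2p)}$ | $T^{-2p/(2p+1)}$ |

The obstacle to lower bounds is that the likelihood is a sum over all pairings of the epochs. We avoid computing it. Instead, we express the insertion of a long service through insertions of services half as long, and follow the Fisher information through the scales.

### Further related literature

Upper bounds for queue-length data are given in [4, 6]. The arXiv version of [4] also proves a lower bound in a Gaussian surrogate model. Shiotani, Hayashi and Koike [13] prove a lower bound for a lead–lag parameter of a displaced Poisson process with observed types. We know of no earlier minimax lower bound specific to superposed data.

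The saturation in $\lambda$ found in (a) parallels the bounded information in broken samples [1, 8]. Peres and Sly [12] use a dyadic coupling to show that a deleted point cannot be detected with certainty in a one-dimensional perturbed lattice with tail index below one. That result is qualitative and concerns a different model, but it has the same critical index.

### Organization of the paper

Section 2 states the problem and Section 3 presents the tools. Section 4 contains the estimators and risk bounds, and Section 5 the resulting rates. Section 6 lists what remains open. Proofs are in the appendices.

## 2. Problem formulation

Let $G$ be a distribution on $(0,\infty)$, and let $\lambda>0$ be known. The pairs $(\tau_j,t_j)$ of arrival and departure epochs form a Poisson process $\Pi$ on $\mathbb H=\{(\tau,t):\tau<t\}$ with intensity measure
$$
\nu_G(\mathrm d\tau,\mathrm dt)=\lambda\,\mathrm d\tau\,\mathrm dG(t-\tau).
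$$
Both marginals of $\nu_G$ equal $\lambda$ times Lebesgue measure. Put $M=\sum_j\delta_{\tau_j}$, $N=\sum_j\delta_{t_j}$ and $S=M+N$. The *arrival–departure data* are the restrictions of $M$ and $N$ to $[0,T]$. The *superposed data* are the restriction of $S$.

For a class $\mathcal G$ of distributions define
$$
\mathcal R^S_T(x_0;\mathcal G)=\inf_{\hat G}\sup_{G\in\mathcal G}\mathrm E_G|\hat G(x_0)-G(x_0)|^2,
\qquad
\mathcal R^S_T(\mathcal G)=\sup_{x_0>0}\mathcal R^S_T(x_0;\mathcal G),
$$
where the infimum is over estimators based on superposed data. The risks $\mathcal R_T^{MN}$ are defined in the same way for arrival–departure data. We consider the class $\mathcal G_{\rm all}$ of all distributions on $(0,\infty)$, and
$$
\mathcal M_p(A)=\{G:\mathrm E_G\sigma^p\le A\},\qquad
\mathcal W(A)=\{G:1-G(x)\le A/x\ \ \forall x>0\},
$$
where $p,A>0$. Note that $\mathcal M_1(A)\subset\mathcal W(A)\subset\mathcal M_{1/2}(2\sqrt A)$. The letters $c,C$ denote positive absolute constants.

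## 3. Preliminaries

### 3.1. Inserting epochs

For a finite measure $\nu$ on $\mathbb H$, let $S_\nu$ be the superposition of both coordinates of a Poisson process with intensity $\nu$. We write $\nu^U$ for the restriction of $\nu$ to $U\times U$.

For an interval $I$ and a bounded measurable function $F$ of a finite configuration, put
$$
(z_IF)(s)=\frac1{|I|}\int_IF(s+\delta_x)\,\mathrm dx .
$$
These operators commute. For a polynomial $P$ in them, define the (possibly infinite) seminorm
$$
\|P\|_\nu=\sup\big\{|\mathrm E(PF)(S_\nu)|:\ F\text{ bounded},\ \mathrm EF^2(S_\nu)\le1\big\}.
$$
Call $P$ *centered* if it annihilates constants. Put $y_{II'}=z_Iz_{I'}$ and $w_{II'}=y_{II'}-1$. Let $\pi_{II'}$ be the law on $\mathbb H$ of independent uniform points of $I$ and $I'$, arranged in increasing order.

**Lemma 1.** (i) *If the factors on the right are finite, then $\|PQ\|_{\nu+\nu'}\le\|P\|_\nu\|Q\|_{\nu'}$. In particular, $\|P\|_\nu$ is non-increasing in $\nu$.*

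(ii) *If the $P_i$ are centered, $\|P_i\|_{\nu_i}\le s_i<\infty$ and $\nu\ge\sum_i\nu_i$, then*
$$
\Big\|\sum_iP_i\Big\|_\nu^2\le\sum_is_i^2,\qquad
\Big\|\sum_{i<j}c_{ij}P_iP_j\Big\|_\nu^2\le\sum_{i<j}c_{ij}^2s_i^2s_j^2 .
$$

(iii) *If $\nu\ge m\pi_{II'}$ with $m>0$, then $\|w_{II'}\|_\nu\le m^{-1/2}$ and $\|y_{II'}\|_\nu\le1+m^{-1/2}$.*

Parts (i) and (ii) rest on the projection argument familiar from Stam's inequality [14].

We next relate the seminorm to estimation. Fix $L>0$, an integer $r\ge4$ and real numbers $\xi_2,\dots,\xi_{r-2}$. With the triangular densities $\Delta_d(x)=L^{-1}(1-|x/L-d|)_+$, set
$$
h=\sum_d\xi_d(\Delta_{d-1}-2\Delta_d+\Delta_{d+1}),\qquad H(x)=\int_0^xh .
$$
Suppose that $G_\theta=G_0+\theta H$ is a distribution for $|\theta|\le\theta_0$. Let $\nu_\theta$ be the restriction of $\nu_{G_\theta}$ to pairs with at least one coordinate in $[-rL,T+rL]$.

For $u\in[0,L)$ and $a\in\mathbb Z$ put $I_a=(u+aL,u+(a+1)L]$, and
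$$
D_a=z_{I_a}-z_{I_{a+1}},\qquad P_a=-\sum_d\xi_dD_aD_{a+d},\qquad U_a=I_a\cup\dots\cup I_{a+r-1}.
$$
Let $Z$ be the set of $a$ for which $U_a$ meets $[0,T]$. Then $|Z|\le T/L+r+1$.

**Proposition 1.** *If $\|\sum_{a\in Z}P_a\|_{\nu_\theta}\le\Gamma$ for all $u$ and all $|\theta|\le\theta_0$, then*
$$
\mathcal R_T^S\big(x_0;\{G_\theta:|\theta|\le\theta_0\}\big)\ge\frac{H(x_0)^2}{(\theta_0^{-1}+\lambda L\Gamma)^2}.
$$

The next statement is the key estimate. From now on $\mu=2\cdot10^8$ and $K=12\mu$; these values are not optimized.

**Proposition 2.** *Let $L=2^J\ell$, where $\ell>0$ and $J\ge0$ is an integer. Let $I_0,\dots,I_3$ be consecutive intervals of length $L$ with union $U$. If $\nu\ge K(t-\tau+\ell)^{-2}\,\mathrm d\tau\,\mathrm dt$ on $\mathbb H\cap U^2$, then*
$$
\|(z_{I_0}-z_{I_1})(z_{I_2}-z_{I_3})\|_\nu\le\ell/L .
$$

Lemma 1(iii) alone would give only a constant here. The factor $\ell/L$ measures how well the shorter services conceal the endpoints of a long one.

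### 3.2. A dyadic expansion of $G(x_0)$

For a bounded Borel set $B$ let $q(B)=\mathrm E_G|B\,\triangle\,(B-\sigma)|$. Then $\lambda q(B)$ is the expected number of customers with exactly one epoch in $B$. Put
$$
h_j=2^j/\lambda,\qquad J_0=\min\{j\ge0:h_j\ge x_0\},\qquad
B_j=(0,h_j]\cup(x_0+h_j,x_0+2h_j],
$$
and $\varphi_0(x)=(1-\lambda(x-x_0))_+\mathbf 1\{x>x_0\}$.

**Proposition 3.** *For every $G$ and $x_0>0$,*
$$
1-G(x_0)=\int\varphi_0\,\mathrm dG+\sum_{j=0}^{J_0-1}\frac{2q((0,h_j])-q(B_j)}{4h_j}
+\frac{q((0,x_0+h_{J_0}])-q((0,x_0])}{2h_{J_0}}.\tag{3.1}
$$

We say that the sets in the $j$th summand have *scale* $j$, and that those in the last term have scale $J_0$. A set of scale $j$ consists of at most two intervals of total length at most $2h_j$. If $\max(x_0,1/\lambda)\le T/8$, all these sets lie in $(0,T/2]$.

## 4. Estimation of service time distribution

### 4.1. Superposed data: arbitrary distributions

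Let $\tilde S(\mathrm dt)=S(\mathrm dt)-2\lambda\,\mathrm dt$. For $\varphi:\mathbb R\to[0,1]$ vanishing outside $(0,b]$, where $b<T$, define
$$
\hat G[\varphi]=\frac1{\lambda(T-b)}\iint\mathbf 1_{[0,T-b]}(s)\,\varphi(t-s)\,\tilde S(\mathrm ds)\,\tilde S(\mathrm dt).
$$
Unlike the estimator in [5], this one centers the process before counting pairs. That device is well known in pair-correlation estimation; see Landy and Szalay [9].

**Theorem 1.** (i) *For every $G$, the statistic $\hat G[\varphi]$ is unbiased for $\int\varphi\,\mathrm dG$, and*
$$
\operatorname{var}_G\hat G[\varphi]\le\frac{16\int\varphi^2\,\mathrm dx+\lambda^{-1}\int\varphi^2\,\mathrm dG}{T-b}.
$$
*In particular, for $x_0<T$ the estimator $\hat G[\mathbf 1_{(0,x_0]}]$ of $G(x_0)$ has risk at most $(16x_0+G(x_0)/\lambda)/(T-x_0)$.*

(ii) *If $\lambda x_0\to\infty$ and $x_0/T\to0$, then*
$$
\mathcal R^S_T(x_0;\mathcal G_{\rm all})=(16+o(1))\,x_0/T .
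$$

### 4.2. Superposed data: heavy tails

**Theorem 2.** *Let $0<\ell\le x_0$ and $\varepsilon>0$, and suppose that the distribution $G_0$ satisfies*
$$
\mathrm dG_0(x)\ge\Big\{\frac K{\lambda(x+\ell)^2}+\frac\varepsilon{x_0}\Big\}\,\mathrm dx\quad\text{on }(0,4x_0).\tag{4.1}
$$
*Let $\mathcal N$ be the set of distributions $G$ such that $G-G_0$ has a density bounded in absolute value by $(\varepsilon/x_0)\mathbf 1_{(0,4x_0)}$. Then for all $T>0$,*
$$
\mathcal R^S_T(x_0;\mathcal N)\ge c\min\Big\{\frac{x_0}{(\lambda\ell)^2(T+x_0)},\ \varepsilon^2\Big\}.
$$

**Remark 1.** The center $G_0$ need not depend on $x_0$ or $T$. For example, $G_0(x)=1-(1+x)^{-p}$ with $0<p<1$ satisfies (4.1) for every $x_0\ge\ell$, with $\ell=\ell(\lambda,p)$ and $\varepsilon$ of order $x_0^{-p}$.

### 4.3. Superposed data: lighter tails

A customer with both epochs in $B$ does not affect the parity of $S(B)$. Hence $\mathrm E_G(-1)^{S(B)}=e^{-2\lambda q(B)}$. For a set of scale $j$ we therefore put
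$$
\hat q(B)=-\frac1{2\lambda}\log\max\Big\{\frac2T\int_0^{T/2}(-1)^{S(B+t)}\,\mathrm dt,\ \zeta_j\Big\},\tag{4.2}
$$
where $\zeta_j=e^{-8\lambda A}$ for the class $\mathcal M_1(A)$, and $\zeta_j=e^{-8}2^{-8\lambda Aj}$ for $\mathcal W(A)$. If $x_0\le T/8$, we estimate $G(x_0)$ by substituting $\hat G[\varphi_0]$ (with $b=x_0+1/\lambda$) and $\hat q$ into (3.1). Otherwise we estimate it by $1$.

**Theorem 3.** *Let $T\ge\max(8/\lambda,A)$. For every $x_0>0$, the risk of this estimator is at most*

(i) *$C(\lambda^{-1}+Ae^{16\lambda A})/T$ on $\mathcal M_1(A)$;*

(ii) *$C(1-16\lambda A)^{-2}/(\lambda T)$ on $\mathcal W(A)$, provided that $\lambda A<1/16$.*

### 4.4. Arrival–departure data

When types are observed, the two epochs of a customer cancel in $M-N$. We use the same estimator with (4.2) replaced by
$$
\hat q(B)=\frac2{\lambda T}\int_0^{T/2}\big[M(B+t)-N(B+t)\big]^2\,\mathrm dt .\tag{4.3}
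$$

**Theorem 4.** *If $\max(x_0,1/\lambda)\le T/8$, then for every $G$ the risk of this estimator is at most*
$$
\frac CT\Big\{\frac1\lambda+\big(\mathrm E_G\sqrt{\sigma\wedge x_0}\big)^2\Big\}.
$$

## 5. Minimax rates of convergence

In this section the constants implicit in $\asymp$ may depend on $\lambda$, $A$ and $p$.

**Theorem 5.** (i) *Let $\mathcal G=\mathcal M_p(A)$ with $0<p<1$, or let $\mathcal G=\mathcal W(A)$ with $\lambda A\ge3K$ and $p=1$. There is $x_*=x_*(\lambda,A,p)$ such that, uniformly in $x_0\ge x_*$ and $T>0$,*
$$
\mathcal R^S_T(x_0;\mathcal G)\asymp\min\{x_0/T,\ x_0^{-2p}\}.
$$

(ii) *If $\lambda A$ exceeds a sufficiently large absolute constant, then*
$$
\liminf_{T\to\infty}\lambda T\,\mathcal R_T^S(\mathcal M_1(A))\ge c\,e^{\lambda A/(3K)}.
$$

**Theorem 6.** *Fix $\lambda,A,p>0$. As $T\to\infty$,*
$$
\mathcal R^S_T(\mathcal M_p(A))\asymp\begin{cases}T^{-1},&p\ge1,\\ T^{-2p/(2p+1)},&p<1,\end{cases}
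\qquad
\mathcal R^S_T(\mathcal W(A))\asymp\begin{cases}T^{-1},&\lambda A<1/16,\\ T^{-2/3},&\lambda A\ge3K,\end{cases}
$$
*whereas $\mathcal R^{MN}_T(\mathcal M_p(A))\asymp T^{-\min(1,2p)}$ and $\mathcal R^{MN}_T(\mathcal W(A))\asymp T^{-1}$.*

**Remark 2.** (a) For superposed data the exponent jumps from $2/3$ to $1$ at $p=1$. For every $p<1$, losing the types costs a power of $T$.

(b) The class $\mathcal W(A)$ does not depend on $\lambda$. Thus, on one fixed class, observing more customers per unit time can strictly worsen the optimal exponent.

## 6. Concluding remarks

1. We have not determined the rate on $\mathcal W(A)$ for $1/16\le\lambda A<3K$. In particular, we do not know whether the exponent passes from $1$ to $2/3$ continuously.

2. The lower bounds remain valid when $\lambda$ is unknown, and for the loss $\sup_x|\hat G(x)-G(x)|^2$. Our upper bounds concern pointwise loss and use $\lambda$. The parity estimator also uses $A$.

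## Appendix A: Proofs for Section 3

### A.1. Proof of Lemma 1

If $\|P\|_\nu<\infty$, the Riesz theorem gives a *weight* $\psi$ with $\mathrm E(PF)(S_\nu)=\mathrm E\psi(S_\nu)F(S_\nu)$ and $\mathrm E\psi^2(S_\nu)=\|P\|_\nu^2$. Let $\psi'$ be the weight of $Q$ under $\nu'$, and take $S_\nu$ and $S_{\nu'}$ independent. The operators commute with the addition of a fixed configuration. Conditioning on each process in turn gives
$$
\mathrm E(PQF)(S_\nu+S_{\nu'})=\mathrm E\,\psi(S_\nu)\psi'(S_{\nu'})F(S_\nu+S_{\nu'}).
$$
The Cauchy–Schwarz inequality proves (i); for monotonicity take $Q=1$.

In (ii), the same argument represents $P_i$ by $\psi_i(S_{\nu_i})$, and $P_iP_j$ by $\psi_i(S_{\nu_i})\psi_j(S_{\nu_j})$. The $\psi_i(S_{\nu_i})$ are independent with mean zero, so the summands in each of the two sums are orthogonal.

In (iii) we may assume that $\nu=m\pi_{II'}$. If $X\sim{\rm Poisson}(m)$ is the number of pairs, then $\mathrm E(w_{II'}F)(S_\nu)=\mathrm E(X/m-1)F(S_\nu)$, and $\operatorname{var}(X/m)=1/m$. ∎

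### A.2. Proof of Proposition 1

Let $F$ be a bounded function of the configuration in $[0,T]$. The finite measure $\nu_\theta$ is affine in $\theta$. Termwise differentiation of the Poisson series (see also [10], Chapter 19) gives
$$
\frac{\mathrm d}{\mathrm d\theta}\mathrm EF(S_{\nu_\theta})
=\lambda\iint\mathrm E\big[F(S_{\nu_\theta}+\delta_\tau+\delta_t)-F(S_{\nu_\theta})\big]h(t-\tau)\,\mathrm d\tau\,\mathrm dt .
$$
For $d\ge1$, the measure $\int_0^L\sum_a\pi_{I_aI_{a+d}}\,\mathrm du$ has density $\Delta_d(t-\tau)$. Also, labeling intervals by their indices,
$$
-D_aD_{a+d}=w_{a+1,a+d}-w_{a,a+d}-w_{a+1,a+d+1}+w_{a,a+d+1}.
$$
Since $P_aF=0$ for $a\notin Z$, it follows that
$$
\Big|\frac{\mathrm d}{\mathrm d\theta}\mathrm EF(S_{\nu_\theta})\Big|
=\lambda\Big|\int_0^L\sum_{a\in Z}\mathrm E(P_aF)(S_{\nu_\theta})\,\mathrm du\Big|
\le\lambda L\Gamma\,\{\operatorname{var}F(S_{\nu_\theta})\}^{1/2}.
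$$
The variance appears because the $P_a$ are centered.

We finish with the argument of Hodges and Lehmann [7]. Let $F$ be an estimator, without loss of generality $[0,1]$-valued, with maximal risk $\rho^2$ on the family. Its bias and standard deviation are at most $\rho$. Comparing its means at $\pm\theta_0$ gives $2\theta_0|H(x_0)|\le2\rho+2\theta_0\lambda L\Gamma\rho$. ∎

### A.3. Proof of Proposition 2

We use two identities, both checked by expansion:
$$
z_I-z_{I'}=z_{I'}w_{II}-z_Iw_{II'},\tag{A.1}
$$
$$
w_{II'}-\tfrac12(w_{II}+w_{I'I'})=-\tfrac12(z_I-z_{I'})^2=\tfrac12(w_{II}w_{I'I'}-w_{II'}^2).\tag{A.2}
$$

$1^0$. *Scales.* Take nested partitions of $\mathbb R$ into *cells* of length $\ell_j=2^j\ell$, $j\ge0$, such that $I_0,\dots,I_3$ are cells of level $J$. Put
$$
\omega_j=\mu\ell_j^{-2}\mathbf 1\{0<t-\tau<2\ell_j\}\,\mathrm d\tau\,\mathrm dt,\qquad \Omega_j=\omega_0+\dots+\omega_j .
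$$
At lag $x=t-\tau$, the density of $\Omega_j$ is at most $\frac43\mu\max(\ell,x/2)^{-2}\le K(x+\ell)^{-2}$. Hence $\nu\ge\Omega_{J+1}^U$.

A *link* of level $j$ is a pair $e=(I,I')$ of equal or adjacent cells of that level. Write $w_e=w_{II'}$ and $U_e=I\cup I'$. Taking suprema over links of level $j$, define
$$
\alpha_j=\sup_e\|w_e\|_{\Omega_j^{U_e}},\qquad
\beta_j=\sup_{e,e'}\|w_ew_{e'}\|_{\Omega_j^{U_e\cup U_{e'}}}.
$$
Let $\eta=(32/\mu)^{1/2}=1/2500$. For a link of level $0$ we have $\omega_0^{U_e}\ge(\mu/2)\pi_{II'}$. Lemma 1, with $\omega_0$ split in half for $\beta_0$, gives
$$
\alpha_0\le\eta/4,\qquad\beta_0\le\eta^2/8 .
$$

$2^0$. *Passing to the next level.* Let $e=(I,I')$ have level $j\ge1$. The operator $w_e$ is the average of the four operators $w_{bb'}$, where $b$ is a half of $I$ and $b'$ is a half of $I'$. By (A.2),
$$
w_e=\Lambda_e+\rho_e,\qquad\Lambda_e=\sum_{b\subset U_e}p_bw_{bb},\qquad
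\rho_e=-\frac18\sum_{b\subset I,\,b'\subset I'}(z_b-z_{b'})^2,
$$
where $(p_b)$ is uniform on the two or four level-$(j-1)$ cells in $U_e$.

If the indices of $b$ and $b'$ differ by $d$, then telescoping and (A.1) write $z_b-z_{b'}$ as a sum of $2d$ terms $\pm z_{b''}w_f$. Here $b''$ is a cell and $f$ a link of level $j-1$, both inside $U_e$. The four values of $d$ are $0,0,1,1$ or $1,2,2,3$. Therefore $\rho_e$ is a linear combination of terms
$$
y_{bb'}w_fw_{f'},\tag{A.3}
$$
with all cells and links of level $j-1$ inside $U_e$. The absolute values of the coefficients sum to at most $\frac18\cdot4\,(1+4+4+9)=9$.

$3^0$. *Recursion.* Let $e,e'$ have level $j$, and split $\omega_j^{U_e\cup U_{e'}}$ into four equal parts. Each part dominates $(\mu/32)\pi_{bb'}$ whenever $b,b'$ are level-$(j-1)$ cells lying both in $U_e$ or both in $U_{e'}$. With respect to one part, such a factor $w_{bb'}$ thus has seminorm at most $\eta$, and $y_{bb'}$ has seminorm at most $2$. By Lemma 1(i), we may assign up to four factors of a product to these parts, and the remaining factors to $\Omega_{j-1}$.

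First take $e'=e$. Lemma 1(ii) bounds the seminorm of $\Lambda_e$ by $\alpha_{j-1}/\sqrt2$. Each term (A.3) has seminorm at most $2\beta_{j-1}$. Hence
$$
\alpha_j\le\alpha_{j-1}/\sqrt2+18\beta_{j-1}.\tag{A.4}
$$

For general $e,e'$, expand $w_ew_{e'}=(\Lambda_e+\rho_e)(\Lambda_{e'}+\rho_{e'})$.

- In $\Lambda_e\Lambda_{e'}$, the squares $w_{bb}^2$ have total coefficient at most $1/2$. Every other product involves two disjoint cells. The contribution is at most $\beta_{j-1}/2+\alpha_{j-1}^2$.
- The terms of $\Lambda_e\rho_{e'}+\rho_e\Lambda_{e'}$ have the form $ywww$. Assigning $y$ and one $w$ to $\omega_j$, we get at most $18\cdot2\eta\,\beta_{j-1}$.
- The terms of $\rho_e\rho_{e'}$ have the form $yywwww$. Assigning both $y$'s and two $w$'s to $\omega_j$, we get at most $81\cdot4\eta^2\beta_{j-1}$.

Since $36\eta+324\eta^2<1/10$,
$$
\beta_j\le\tfrac35\beta_{j-1}+\alpha_{j-1}^2.\tag{A.5}
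$$

$4^0$. *Solution.* Put $\bar\alpha_j=2^{j/2}\alpha_j/\eta$ and $\bar\beta_j=(5/3)^j\beta_j/\eta^2$. We claim that $\bar\alpha_j\le1/2$ and $\bar\beta_j\le3$ for all $j$. This holds for $j=0$. If it holds at all levels below $j$, summing (A.4) and (A.5) gives
$$
\bar\alpha_j\le\frac14+54\sqrt2\,\eta\sum_{i\ge0}\Big(\frac{3\sqrt2}5\Big)^i\le\frac14+505\eta<\frac12,
\qquad
\bar\beta_j\le\frac18+\frac5{12}\sum_{i\ge0}\Big(\frac56\Big)^i<3 .
$$

Finally, by (A.1) the operator in the proposition is a sum of four terms $\pm yw_ew_{e'}$, with links of level $J$ satisfying $U_e\subset I_0\cup I_1$ and $U_{e'}\subset I_2\cup I_3$. Assign the three factors to $\omega_{J+1}^U$, $\Omega_J^{U_e}$ and $\Omega_J^{U_{e'}}$, whose sum is at most $\nu$. The seminorm is then at most $8\alpha_J^2\le2^{-J}$. ∎

### A.4. Proof of Proposition 3

Let $m(x)=\mathrm E_G(\sigma\wedge x)=\int_0^x(1-G)$. Since $q(B)=2|B|-2\mathrm E_G|B\cap(B-\sigma)|$, we have $q((0,x])=2m(x)$ and
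$$
q(B_j)=4m(h_j)-2\big[2m(x_0+h_j)-m(x_0)-m(x_0+2h_j)\big].
$$
Put $d_j=[m(x_0+h_j)-m(x_0)]/h_j$. The first term in (3.1) equals $1-G(x_0)-d_0$, the $j$th summand equals $d_j-d_{j+1}$, and the last term equals $d_{J_0}$. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1. Proof of Theorem 1

$1^0$. *Upper bound.* Let $k(s,t)=\mathbf 1_{[0,T-b]}(s)\varphi(t-s)$, and let $\bar k$ be its symmetrization. Since $k$ vanishes for $t\le s$, we have $\|\bar k\|_2^2=\frac12(T-b)\int\varphi^2$. Define
$$
\Psi\big((\tau,t),(\tau',t')\big)=\bar k(\tau,\tau')+\bar k(\tau,t')+\bar k(t,\tau')+\bar k(t,t').
$$
Separating the diagonal gives
$$
\iint k\,\mathrm d\tilde S\,\mathrm d\tilde S=\mathcal I_2(\Psi)+\int k\,\mathrm d\Pi,
$$
where $\mathcal I_2$ is the double Wiener–Itô integral with respect to $\Pi$. It has mean zero and variance $2\|\Psi\|^2_{L^2(\nu_G\otimes\nu_G)}$, and is uncorrelated with single integrals ([10], Chapter 12). By the triangle inequality, $\|\Psi\|_{L^2(\nu_G\otimes\nu_G)}\le4\lambda\|\bar k\|_2$. The last term has mean $\lambda(T-b)\int\varphi\,\mathrm dG$ and variance $\lambda(T-b)\int\varphi^2\,\mathrm dG$. This proves (i) and the upper bound in (ii).

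$2^0$. *Hypotheses for the lower bound.* Rescale time so that $x_0=1$ and $\lambda,T\to\infty$. Fix $\kappa\in(0,1)$ and integers $k,R\ge2$ and $n\ge2R$. Put $L=1/k$.

Choose a finitely supported sequence $(c_d)_{d\ge1}$ with
$$
c_1=\dots=c_{k-1}=1,\quad c_k=0,\quad\sum c_d=\sum dc_d=0,\quad\sum c_d^2\le k .
$$
To do so, take $c_d$ constant on each of two consecutive blocks of $n'$ indices following $k$. The two linear constraints give values $O(1/n')$, so a large $n'$ suffices.

The sequence $\xi_d=\sum_{i<d}(d-i)c_i$ is supported in $\{2,\dots,r-2\}$ for some $r$, and its second difference is $c_d$. In the notation of Proposition 1, $h=\sum c_d\Delta_d$ and $H(1)=k-1$. Let
$$
G_0=(1-\kappa)\,{\rm Unif}(0,RL/n)+\kappa\,{\rm Unif}(0,rL),
$$
and fix $\theta_0>0$ with $\theta_0|h|\le\kappa/(2rL)$. For $|\theta|\le\theta_0$, the measure $\nu_{G_\theta}$ dominates the measure $\nu_*$ whose density at lag $x$ is
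$$
\frac{(1-\kappa)\lambda n}{RL}\mathbf 1_{(0,RL/n)}(x)+\frac{\kappa\lambda}{2rL}\mathbf 1_{(0,rL)}(x).
$$

Constants in $O(\cdot)$ below depend only on the fixed parameters. By Lemma 1, a product of $i$ factors $w$ and boundedly many factors $y$ has $\nu_*^U$-seminorm $O(\lambda^{-i/2})$, provided all its intervals have length $L$ or $L/n$ and lie in an interval $U$ of length at most $rL$.

$3^0$. *One interval.* Split an interval $I$ of length $L$ into $n$ equal parts, labeled $b=1,\dots,n$. The last expression in (A.2) has seminorm $O(1/\lambda)$. Hence, up to terms of that order,
$$
nw_{II}\approx\sum_bw_{bb}\approx\frac1{R-1}\sum_{0<b'-b<R}w_{bb'}+\sum_br_bw_{bb}.
$$
Here $0\le r_b\le1$, and at most $2R$ of the $r_b$ are nonzero.

Put $m=(1-\kappa)\lambda L/(nR)$. Then $\nu_*^I\ge m\sum_{0<b'-b<R}\pi_{bb'}+\frac m2\sum_b\pi_{bb}$. By Lemma 1(ii)–(iii), the right-hand side of the last display has squared seminorm at most $[n/(R-1)+4R]/m$. Thus
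$$
\|w_{II}\|^2_{\nu_*^I}\le\frac{\gamma+o(1)}{\lambda L},\qquad
\gamma=\frac1{1-\kappa}\Big(\frac R{R-1}+\frac{4R^2}n\Big).\tag{B.1}
$$

$4^0$. *The whole window.* Put $v_a=w_{I_aI_a}$. For $b\ge a+2$, let $Y=\frac14(z_{I_a}+z_{I_{a+1}})(z_{I_b}+z_{I_{b+1}})$. Then
$$
D_aD_b=\tfrac14(v_a-v_{a+1})(v_b-v_{b+1})-(Y-1)D_aD_b .
$$
By (A.1), the last term is a combination of products $ywww$. The resulting remainder in $P_a$ is centered and has $\nu_*^{U_a}$-seminorm $O(\lambda^{-3/2})$. Apply Lemma 1(ii) to each residue class of $a$ modulo $r$. The sum of the remainders over $a\in Z$ then has seminorm $O(T^{1/2}\lambda^{-3/2})$.

The main terms sum to $\frac14\sum_{a\in Z}\sum_{d\ge1}c_dv_av_{a+d}$, apart from bounded changes in $O(1)$ coefficients at the ends of the window. By Lemma 1(ii) and (B.1), Proposition 1 applies with
$$
(\lambda L\Gamma)^2=(1+o(1))\,\gamma^2k^2T/16 .
$$
Therefore $\liminf T\,\mathcal R_T^S(1;\mathcal G_{\rm all})\ge16(k-1)^2/(\gamma k)^2$. Let $n\to\infty$, and then $R,k\to\infty$ and $\kappa\to0$. ∎

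### B.2. Proof of Theorem 2

Apply Proposition 1 with $L=x_0$, $r=4$, $\xi_2=1$ and $\theta_0=\varepsilon/2$. Then $h=\Delta_1-2\Delta_2+\Delta_3$ vanishes outside $(0,4x_0)$, $|h|\le2/x_0$ and $H(x_0)=1/2$. Hence $G_\theta\in\mathcal N$, and $\lambda\,\mathrm dG_\theta\ge K(x+\ell)^{-2}\,\mathrm dx$ on $(0,4x_0)$.

Choose $J$ with $\ell'=2^{-J}x_0\in[\ell,2\ell)$. Proposition 2, applied with $\ell'$, gives $\|P_a\|_{\nu_\theta^{U_a}}\le2\ell/x_0$ for $a\in Z$. Within a residue class of $a$ modulo $4$ the sets $U_a$ are disjoint. By Lemma 1(ii) we may therefore take
$$
\lambda L\Gamma=8\lambda\ell\,(T/x_0+5)^{1/2}.
$$
The bound of Proposition 1 now gives the theorem. ∎

### B.3. Proofs of Theorems 3 and 4

Let $\max(x_0,1/\lambda)\le T/8$. By Theorem 1(i), $\hat G[\varphi_0]$ has mean squared error at most $9/(\lambda T)$.

For a set $B$ of scale $j$, put $f_u(\tau,t)=\mathbf 1_{B+u}(\tau)-\mathbf 1_{B+u}(t)$ and $\gamma(u)=\int|f_0f_u|\,\mathrm d\nu_G$. Since $|B\,\triangle\,(B-\sigma)|\le4(\sigma\wedge h_j)$, Fubini's theorem gives, with $m(\cdot)$ as in Section A.4,
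$$
\begin{gathered}
\gamma(u)\le\gamma(0)=\lambda q(B)\le4\lambda m(h_j),\\
\int\gamma(u)\,\mathrm du=\lambda\mathrm E_G|B\,\triangle\,(B-\sigma)|^2\le16\lambda\mathrm E_G(\sigma\wedge h_j)^2.
\end{gathered}\tag{B.2}
$$
The average of a stationary process over $[0,T/2]$ has variance at most $2/T$ times the integral of its absolute covariance. We use this in both cases below.

$1^0$. *Theorem 3.* The variable $\chi_u=(-1)^{S(B+u)}$ records the parity of the Poisson count $\Pi\{f_u\ne0\}$. Hence
$$
0\le\operatorname{cov}(\chi_0,\chi_u)=e^{-4\gamma(0)}(e^{4\gamma(u)}-1)\le4\gamma(u).
$$
On both classes, $\mathrm E_G(\sigma\wedge h)^2\le2Ah$. Moreover, $m(h_j)\le A$ on $\mathcal M_1(A)$, and $\lambda m(h_j)\le1+\lambda Aj\log2$ on $\mathcal W(A)$. Thus $\mathrm E\chi_0\ge\zeta_j$ in either case. The logarithm is $\zeta_j^{-1}$-Lipschitz on $[\zeta_j,\infty)$, so (B.2) gives
$$
h_j^{-2}\,\mathrm E_G|\hat q(B)-q(B)|^2\le64A\,2^{-j}\zeta_j^{-2}/T .
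$$
By (3.1) and Minkowski's inequality, the root mean squared error is at most
$$
3(\lambda T)^{-1/2}+8(A/T)^{1/2}\sum_{j\ge0}2^{-j/2}\zeta_j^{-1}.
$$
Summing the geometric series gives both bounds. If $x_0>T/8$, the risk is at most $(8A/T)^2\le64A/T$.

$2^0$. *Theorem 4.* The variable $V_u=M(B+u)-N(B+u)=\int f_u\,\mathrm d\Pi$ has mean zero and variance $\lambda q(B)$, so (4.3) is unbiased. The cumulant formula for Poisson integrals gives
$$
\operatorname{cov}(V_0^2,V_u^2)=2\Big(\int f_0f_u\,\mathrm d\nu_G\Big)^2+\int f_0^2f_u^2\,\mathrm d\nu_G\le(2\gamma(0)+1)\gamma(u).
$$
By (B.2) and $\mathrm E_G(\sigma\wedge h)^2\le hm(h)$, we get $\operatorname{var}_G\hat q(B)\le256h_j[m(h_j)+1/\lambda]^2/T$. The root mean squared error is therefore at most
$$
3(\lambda T)^{-1/2}+16T^{-1/2}\sum_{j\le J_0}h_j^{-1/2}[m(h_j)+1/\lambda].
$$
It remains to use $\sum_{j\le J_0}h_j^{-1/2}(\sigma\wedge h_j)\le C(\sigma\wedge h_{J_0})^{1/2}$ and $h_{J_0}\le2x_0+1/\lambda$. ∎

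### B.4. Proof of Theorem 5

$1^0$. Theorem 1(i) gives risk at most $32(x_0+1/\lambda)/T$ for $x_0\le T/2$, and this bound is trivial for larger $x_0$. The constant estimator $1$ has risk at most $A^2x_0^{-2p}$. Hence, for all $x_0>0$,
$$
\mathcal R^S_T(x_0;\mathcal G)\le\min\{32(x_0+1/\lambda)/T,\ A^2x_0^{-2p}\}.\tag{B.3}
$$

$2^0$. For the lower bounds let $p\le1$, $\ell\ge2K/\lambda$, $x_0\ge x_*:=\max(\ell,A^{1/p})$ and $\varepsilon=Ax_0^{-p}/96$. The right-hand side of (4.1) has mass at most $1/2+1/24$. Define $G_0$ by adding the missing mass at the point $(A/3)^{1/p}$.

Every $G\in\mathcal N$ is dominated by the sum of three measures: this atom, $(2\varepsilon/x_0)\,\mathrm dx$ on $(0,4x_0)$, and $K\lambda^{-1}(x+\ell)^{-2}\,\mathrm dx$ on $(0,4x_0)$. Each of the first two has $p$th moment at most $A/3$. We treat the third according to the class.

- If $p<1$, its $p$th moment is at most $K\ell^{p-1}/(\lambda(1-p))$. This is at most $A/3$ for a large $\ell=\ell(\lambda,A,p)$, and then $\mathcal N\subset\mathcal M_p(A)$.
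- If $p=1$ and $\lambda A\ge3K$, take $\ell=2K/\lambda$. Its mass beyond $x$ is at most $K/(\lambda x)\le A/(3x)$. Applying Markov's inequality to the other two measures gives $\mathcal N\subset\mathcal W(A)$.
- For (ii), take $p=1$, $\ell=2K/\lambda$ and $x_0=\lambda^{-1}e^{\lambda A/(3K)}$. For large $\lambda A$ we have $x_0\ge x_*$, and the first moment is at most $(K/\lambda)\log(1+4x_0/\ell)\le A/3$. Thus $\mathcal N\subset\mathcal M_1(A)$.

In each case Theorem 2 gives the stated lower bound. ∎

### B.5. Proof of Theorem 6

The rates $T^{-2p/(2p+1)}$ and $T^{-2/3}$ follow from (B.3), and from Theorem 5(i) at $x_0=T^{1/(2p+1)}$. The other upper bounds for superposed data follow from Theorem 3, since $\mathcal M_p(A)\subset\mathcal M_1(A^{1/p})$ for $p\ge1$.

For arrival–departure data and $x_0\le T/8$, use Theorem 4. On $\mathcal M_p(A)$, the quantity $\mathrm E_G\sqrt{\sigma\wedge x_0}$ is at most $A^{1/(2p)}$ if $p\ge1/2$, and at most $AT^{1/2-p}$ if $p<1/2$. For $x_0>T/8$ the constant estimator has risk $O(T^{-2p})$. The class $\mathcal W(A)$ is covered by its inclusion in $\mathcal M_{1/2}(2\sqrt A)$.

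Since $\mathcal R_T^S\ge\mathcal R_T^{MN}$, it remains to prove two elementary lower bounds for arrival–departure data. Fix a sufficiently small $b>0$.

First, the distributions $\theta\delta_{b/2}+(1-\theta)\delta_b$, $\theta\in[1/4,3/4]$, belong to the class under consideration. Even if all customers arriving in $[-b,T]$ are fully observed, the experiment reduces to two independent Poisson counts with means $\lambda(T+b)\theta$ and $\lambda(T+b)(1-\theta)$. Two values of $\theta$ at distance of order $T^{-1/2}$ have bounded Kullback–Leibler divergence. The risk at $x_0=b/2$ is therefore at least of order $T^{-1}$.

Second, put mass $\frac A2(3T)^{-p}$ either at $2T$ or at $3T$, and the rest at $b$. Both distributions lie in $\mathcal M_p(A)$ for large $T$. In both cases the long services contribute independent Poisson streams of arrivals and departures to $[0,T]$, with the same rates. The laws of the data coincide, so the risk at $x_0=2T$ is at least of order $T^{-2p}$. ∎
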